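# Recurrent Spiking Networks Beyond Weak Coupling: With Many Small Synapses, a Globally Stable Rate Model Implies a Unique Asynchronous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop expansion predicts the activity of a spiking network from its linearized rate model. We justify it for discrete-time spike-response networks with a smooth, noisy threshold. The total synaptic strength per neuron is bounded but may be large, and individual incoming and outgoing synapses are small. Under an explicit condition that does not involve the number of neurons, the summed worst-case effect of single spikes agrees within a factor of two with the response of the rate model. Suppose that the synaptic kernels decay exponentially and that the rate model is linearly stable and uniformly globally attracting. Sufficiently small synapses then give a unique state, exponential loss of memory, and error bounds for the loop expansion. With bounded degree and finite memory, the state is also analytic in the parameters. The results apply to infinite cortical sheets of high but finite density. A Euclidean version gives logarithmic relaxation time for random regular excitatory–inhibitory networks of fixed large degree with a stable population model.

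## I. INTRODUCTION

A cortical neuron receives thousands of synapses. Each has a small effect, but the summed excitation and inhibition are both large, and the network may be stable only because they cancel [2, 3]. The usual analysis replaces spikes by rates, checks that the rate model is stable, and computes responses and correlations by summing over chains of synapses [1, 4–6].

Roberts [1] developed this loop expansion for spike-response neurons and proposed two conclusions. The first is that the stability of the rate dynamics decides its validity. The second is that the effect of a neuron dies out over a few synapses, so that a large network can be replaced by a small one. Because the expansion linearizes the spike probability, it does not establish either conclusion for the spiking network.

The difficulty is the size of the network. With a fixed number of synapses per neuron, a large enough network always contains regions far from the fixed point. Closeness of the mean rates to the rate model also does not exclude several nearby states, or slowly decaying correlations.

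The classical uniqueness theorems bound the absolute values of the weights [7–9], so they cannot use cancellation between excitation and inhibition. Constructive criteria [10] go further, but must be checked on the stochastic network itself. Spectral criteria for Ising networks use cancellation [11, 12], but assume symmetric weights of small operator norm. Stabilization by inhibition has been proved for a finite two-population process [13]. Mean-field theorems treat finite times [14], or long times in fully connected systems [15, 16]. Block constructions produce states near a mean-field equilibrium [17], but do not by themselves give uniqueness. We know of no earlier theorem that derives uniqueness at arbitrary network size from the stability of the rate model alone.

The present article proves such a theorem when individual synapses are small. The main observation is that reversing one spike barely changes the *joint law* of all later spikes. This turns an exact loop equation into a small perturbation of the linearized rate equation, with the signs of the weights intact.

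The next two subsections set up the model. Section II compares the spiking network with its rate model and derives uniqueness, error bounds and analyticity. Section III treats neural fields and sparse random networks. Section IV applies the results to inhibition-stabilized circuits.

### A. Network of spike-response neurons

A *site* $v=(i,t)$ consists of a neuron $i$, from a finite or countable set, and a time $t_v=t\in\mathbb Z$. Its spike variable is $S_v\in\{0,1\}$. Given all earlier spikes, the spikes at time $t$ are independent, with probabilities

$$P_v=\phi(V_v),\qquad V_v=U_v+\sum_u W_{vu}S_u. \tag{1}$$

There is a *link* $u\to v$ when $W_{vu}\ne0$. Its *lag* $t_v-t_u$ must be positive. A *chain* is a sequence of consecutive links. In [1], $W_{(i,t),(j,t')}=w_{ij}\epsilon(t-t')$, where $\epsilon$ is a normalized postsynaptic-potential kernel. The background $U_v$ may vary in time. A *state* is a law for the spikes at all times that obeys Eq. (1).

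We assume that $\phi$ is $C^2$ with values in $(0,1)$, and that on an interval containing all attainable potentials,

$$|\phi'|\le1,\quad|\phi''|\le1,\quad[\phi(V')-\phi(V)]^2\le(V'-V)^2\phi(V)[1-\phi(V)]\ \text{ for }|V'-V|\le1. \tag{2}$$

For the logistic function of [1], this is only a choice of units (see the Appendix).

Fix a decay rate $\alpha\ge0$. For matrices supported on nonnegative lags we use the submultiplicative norm

$$\|A\|_\alpha=\sup_v\sum_u|A_{vu}|e^{\alpha(t_v-t_u)}.$$

Absolute values of matrices, and inequalities between matrices, are taken entrywise. Two numbers describe the coupling. The *total strength* $b\ge1$ satisfies $\|W\|_\alpha\le b$. The *synaptic size* $\sigma\le1$ satisfies

$$\sum_t\Big(\sum_{u:\,t_u=t}W_{vu}^2\Big)^{1/2}\le\sigma\ \text{ for all }v,\qquad\Big(\sum_vW_{vu}^2\Big)^{1/2}\le\sigma\ \text{ for all }u. \tag{3}$$

If each neuron has $K$ incoming and $K$ outgoing synapses with $|w_{ij}|\le\bar w/K$, we may take $\sigma=\bar w/\sqrt K$.

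A function $f$ is *local* if it depends on finitely many spikes. We write $\|f\|$ for its supremum norm and $D_uf=f|_{S_u=1}-f|_{S_u=0}$. The expectation of $f$ when the network is run from a given history up to time $t$ is $E_tf$. It is a continuous function of that history in the product topology, because each $P_v$ is continuous.

### B. Rate model and susceptibilities

The rate model is

$$p_v=\phi\Big(U_v+\sum_uW_{vu}p_u\Big).$$

Let $x$ be a history with entries in $[0,1]$ that ends at time $t$. Write $p^x$ and $V^x$ for the rates and potentials that continue it. Put $s^x_v=\phi'(V_v^x)$ for $t_v>t$ and $s_v^x=0$ otherwise, and regard $s^x$ as a diagonal matrix. The loop expansion along this trajectory is

$$G^x=\sum_{k\ge0}(s^xW)^k. \tag{4}$$

Each entry involves only finitely many $k$. By the chain rule, $\partial p^x_v/\partial x_u=G^x_{vu}$.

The largest effects of a site $u$ on a site $v$, in the two models, are

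$$\bar G_{vu}=\sup_{x\text{ ending at }t_u}|G^x_{vu}|,\qquad R_{vu}=\|D_uE_{t_u}S_v\|.$$

We call $\chi_r=\|\bar G\|_\alpha$ the *rate susceptibility* and $\chi_s=\|R\|_\alpha$ the *spike susceptibility*. Chains are summed with their signs before absolute values are taken, so these numbers can be finite when $b$ is large. Restricting the sums to lags at most $T$ gives finite numbers $\chi_r(T)$ and $\chi_s(T)$, both equal to 1 at $T=0$.

A trajectory up to time $t_u$ is itself a history, so $|G^x_{vu}|\le\bar G_{vu}$ whenever $t_u\ge t$. Since $G^x=1+G^xs^xW$, two histories ending at $t<t_v$ satisfy

$$|p_v^x-p_v^{x'}|\le\sum_{u:\,t_u\le t}(\bar G|W|)_{vu}|x_u-x'_u|\le b\chi_re^{-\alpha(t_v-t)}. \tag{5}$$

If $\chi_r<\infty$, the middle expression tends to zero as $t\to-\infty$, even for $\alpha=0$. The rate model then has exactly one solution $\hat p$ defined for all times, with existence following from compactness. We write $\hat V$, $\hat s$ and $G=\sum_k(\hat sW)^k$ for its potentials, slopes and loop expansion. For logistic neurons with noise parameter $\mu$, the slope $\hat s=\mu\hat p(1-\hat p)$ is the factor attached to each link in [1].

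## II. EFFECT OF A SINGLE SPIKE

### A. Exact loop equation

Fix a local function $f$, and let

$$g_u=D_uE_{t_u}f$$

be the effect on $f$ of a spike at $u$. In a finite network, we also allow any bounded measurable function of the history up to some time.

Order the sites by time, and then by neuron index. Fix a history up to a time $t\ge t_u$. For each later site $y$, divide the probability of its observed value, computed with $S_u$ reversed, by its actual probability. Let $\Lambda_{u,z}$ be the product of these ratios over the sites $y$ that precede $z$. Let $\Lambda_{u,\infty}$ be the product through the last time on which $f$ depends.

By Eq. (2), each factor has conditional mean 1 and conditional second moment at most $1+W_{yu}^2$. The products therefore converge in $L^2$, and each satisfies

$$\Lambda\ge0,\qquad E_t\Lambda=1,\qquad E_t\Lambda^2\le e^{\sigma^2}\le4,\qquad E_t(\Lambda-1)^2\le4\sigma^2. \tag{6}$$

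**Lemma 1.** *For $t\ge t_u$,*

$$D_uE_tf=E_t[\Lambda_{u,\infty}D_uf]+\sum_{z:\,t_z>t}E_t[\Lambda_{u,z}(D_uP_z)\,g_z]. \tag{7}$$

*Proof.* Put $c=1-2S_u$. Reversing $S_u$ changes $E_tf$ by $cD_uE_tf$. By the definition of $\Lambda$, this change also equals

$$cE_t[\Lambda_{u,\infty}D_uf]+E_t[(\Lambda_{u,\infty}-1)f].$$

Adding the factors one at a time gives, in $L^2$,

$$\Lambda_{u,\infty}-1=c\sum_z\Lambda_{u,z}(D_uP_z)\frac{S_z-P_z}{P_z(1-P_z)}.$$

In the term for $z$ we may replace $f$ by $E_{t_z}f$, which is affine in $S_z$ with slope $g_z$. Given all other spikes up to time $t_z$, the variable $S_z$ has mean $P_z$. Averaging over it gives $cE_t[\Lambda_{u,z}(D_uP_z)g_z]$. ∎

Since $|D_uP_z|\le|W_{zu}|$, the lemma implies

$$\|D_uE_tf\|\le\|D_uf\|+\sum_{z:\,t_z>t}\|g_z\|\,|W_{zu}|. \tag{8}$$

Backward induction in time shows that $\sum_u\|g_u\|$ is finite over each finite time interval. This justifies the rearrangements below.

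Iterating Eq. (7) gives an exact sum over chains. The diagrammatic rules of [1] correspond to setting $\Lambda=1$ and $D_uP_z=\hat s_zW_{zu}$. Taylor's formula gives $|D_uP_z-W_{zu}\phi'(V_z)|\le W_{zu}^2/2$, so Eq. (6) and the Cauchy–Schwarz inequality yield

$$\big|E_t[\Lambda_{u,z}(D_uP_z)g_z]-W_{zu}E_t[\phi'(V_z)g_z]\big|\le\tfrac52\sigma|W_{zu}|\,(E_tg_z^2)^{1/2}. \tag{9}$$

The error is small *relative to* $g_z$, however many spikes $g_z$ depends on.

### B. Comparison with the rate model

Given a rate history $x$ ending at time $t$, start the spiking network from independent spikes with means $x_u$. Write $\mathbb E_x$ for the resulting expectation. Binary histories are included as a special case. The next lemma telescopes along the deterministic flow, a standard device in mean-field theory [15].

**Lemma 2.** *If $0<t_z-t\le T$, then $(\mathbb E_x|V_z-V_z^x|^2)^{1/2}\le\sigma b\,\chi_r(T-1)$.*

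*Proof.* Begin with the prediction $V_z^x$. First replace the history $x$ by its spikes. Then replace the probabilities $P_u$ by the spikes $S_u$, one time step at a time. After each replacement, predict $V_z$ by continuing with the rate model. The last prediction is $V_z$ itself.

Let $\xi^j$ be the change of the history in the $j$th replacement. At an intermediate history $x'$, the derivative of the prediction in the direction $\xi^j$ is

$$\big[(1+WG^{x'}s^{x'})W\xi^j\big]_z.$$

Integrating these derivatives gives

$$|V_z-V_z^x|\le\sum_{y:\,t_y>t}(1+|W|\bar G)_{zy}\sum_j|(W\xi^j)_y|.$$

The entries of $\xi^j$ are centered and uncorrelated, with variances at most $1/4$. Different replacements involve disjoint times. By Eq. (3), the $L^2$ norms of $(W\xi^j)_y$ therefore sum over $j$ to at most $\sigma/2$. Minkowski's inequality gives the bound $\frac\sigma2[1+b\chi_r(T-1)]$, which implies the claim. ∎

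**Theorem 1.** *Suppose that $m=\min(\chi_r,\chi_s)$ is finite and that $\sigma b^2m^2\le1/16$. Then*

$$\max(\chi_r,\chi_s)\le2m,\qquad|\chi_s-\chi_r|\le4\sigma b^2\chi_r^2\chi_s.$$

*Proof.* Let $x$ end at time $t$, and let $f$ depend only on times up to $t+T$, where $T\ge1$. Put

$$\eta=4\sigma b\,\chi_r(T-1),\qquad n_z=\|g_z\|,\qquad a_y=E_{t_y}[\Lambda_{y,\infty}D_yf],$$

and regard $n$ as a row vector. For $t_y\ge t$, Lemma 1, Eq. (9) and Lemma 2 give

$$g_y=a_y+\sum_zs^x_zW_{zy}E_{t_y}g_z+r_y,\qquad\mathbb E_x|r_y|\le\eta\,(n|W|)_y.$$

The slopes $s^x_z$ are deterministic. Iteration therefore gives

$$g_u=\sum_yG^x_{yu}E_{t_u}(a_y+r_y),$$

and hence, for $t_u\ge t$,

$$\mathbb E_x\Big|g_u-\sum_yG^x_{yu}E_{t_u}a_y\Big|\le\eta\,(n|W|\bar G)_u. \tag{10}$$

Take $f=S_v$ and $t=t_u$. Then $a_y=\delta_{yv}$ and $n_z=R_{vz}$. Binary histories are allowed, so $\sup_x|\mathbb E_xg_u|=R_{vu}$. Taking suprema over $x$ in Eq. (10) gives

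$$|R_{vu}-\bar G_{vu}|\le\eta\,(R|W|\bar G)_{vu}\qquad(t_v-t_u\le T).$$

Only lags at most $T-1$ of $R$ and $\bar G$ occur on the right. Summing with the exponential weights gives

$$|\chi_s(T)-\chi_r(T)|\le4\sigma b^2\chi_r(T-1)^2\chi_s(T-1). \tag{11}$$

If $\chi_r=m$, then $\chi_s(T)\le m+\frac14\chi_s(T-1)$, so $\chi_s\le4m/3$. If $\chi_s=m$ and $\chi_r(T-1)\le2m$, then $\chi_r(T)\le m+16\sigma b^2m^3\le2m$, so $\chi_r\le2m$ by induction. Letting $T\to\infty$ in Eq. (11) completes the proof. ∎

Along any sequence of networks with bounded $b$ and $\sigma\to0$, one susceptibility is therefore eventually bounded if and only if the other is.

### C. Unique state and equivalent networks

For the rest of Section II we assume

$$\chi:=\chi_r<\infty,\qquad\sigma b^2\chi^2\le\tfrac1{16}. \tag{12}$$

**Theorem 2.** *Under Eq. (12), the network has exactly one state $\langle\cdot\rangle$. For any set of $k$ observed sites, the following bounds hold in total variation.*

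*(a) If the sites lie at times at least $t+T$, with $T\ge1$, their law given any history up to time $t$ is within $2kb\chi e^{-\alpha T}$ of their law in the state.*

*(b) Change the spike probabilities arbitrarily at unobserved sites from which every chain to the observed sites has at least $r$ links. In any state of the changed network, the law of the observed spikes is within $2k\chi e^{-\alpha r}$ of the original law.*

*Proof.* From now on put $\eta=4\sigma b\chi$, and let $d_v=\|D_vf\|$. Apply Eq. (10) to binary histories ending at $t_u$. Since $\|a_y\|\le d_y$, we obtain $n\le d\bar G+\eta\,n|W|\bar G$. Iterating gives

$$\|g_u\|\le\sum_v\|D_vf\|M_{vu},\qquad M=\bar G\sum_{j\ge0}(\eta|W|\bar G)^j,\qquad\|M\|_\alpha\le\tfrac43\chi. \tag{13}$$

For $u\ne v$, the entry $M_{vu}$ vanishes unless a chain leads from $u$ to $v$.

Suppose that $f$ depends only on times after $t$. By continuity and Eq. (8), the oscillation of $E_tf$ is at most

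$$\sum_v\|D_vf\|\sum_{u:\,t_u\le t}(M|W|)_{vu},$$

which tends to zero as $t\to-\infty$. Every state satisfies $\langle f\rangle=\langle E_tf\rangle$, so there is at most one. A state exists by compactness and the continuity of the $P_v$. Taking $f$ to be an indicator gives (a).

For (b), let $\langle\cdot\rangle'$ be a state of the changed network. Then

$$\langle f\rangle'-\langle f\rangle=\sum_t\langle E_tf-E_{t-1}f\rangle'.$$

Given the past, the two product laws at time $t$ differ only at changed sites. The term for $t$ is thus bounded by the sum of $\|g_u\|$ over the changed sites at that time. A chain of $r$ links has lag at least $r$, so Eq. (13) gives the result. ∎

If the parameters do not depend on time, uniqueness makes the state stationary. For $\alpha>0$, part (b) gives the equivalent network proposed in [1]. One may silence every neuron more than $\alpha^{-1}\log(2k\chi/\varepsilon)$ links upstream, at an error of at most $\varepsilon$. The truncated network need not itself be stable.

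### D. Response and correlation functions

Let $\kappa=\sup|W_{vu}|$.

**Theorem 3.** *Under Eq. (12),*

$$|\langle S_v\rangle-\hat p_v|\le\tfrac12\sigma^2b^2\chi^3,\qquad\sum_u\Big|\frac{\partial\langle S_v\rangle}{\partial U_u}-G_{vu}\hat s_u\Big|\le7\sigma b^2\chi^3.$$

*For $v\ne v'$, we have $|\mathrm{Cov}(S_v,S_{v'})|\le C\kappa$ and*

$$\Big|\mathrm{Cov}(S_v,S_{v'})-\sum_uG_{vu}G_{v'u}\,\hat p_u(1-\hat p_u)\Big|\le C\sigma\kappa, \tag{14}$$

*where $C$ depends only on $b$ and $\chi$.*

*Proof.* Write $g_u^v$ for $g_u$ when $f=S_v$. In Lemma 2 and Eq. (10), take $x$ to be $\hat p$ up to time $t$, and let $t\to-\infty$. Theorem 2 gives

$$\langle(V_u-\hat V_u)^2\rangle\le(\sigma b\chi)^2,\qquad\langle|g_u^v-G_{vu}|\rangle\le\eta\,(R|W|\bar G)_{vu}. \tag{15}$$

By Taylor's formula, $e=\langle S\rangle-\hat p$ satisfies $e=\hat sWe+\rho$ with $|\rho_u|\le\frac12(\sigma b\chi)^2$. Thus $e=G\rho$, which proves the first bound. The second follows from

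$$\partial\langle S_v\rangle/\partial U_u=\langle\phi'(V_u)g_u^v\rangle,$$

together with Eq. (15) and $\chi_s\le4\chi/3$.

Let $\bar g_u^v$ be the conditional mean of $g_u^v$ given the sites preceding $u$. Revealing the spikes in order gives the orthogonal expansion $S_v-\langle S_v\rangle=\sum_u\bar g_u^v(S_u-P_u)$. Therefore

$$\mathrm{Cov}(S_v,S_{v'})=\sum_u\langle\bar g_u^v\bar g_u^{v'}P_u(1-P_u)\rangle.$$

Put $B=R+\bar G+R|W|\bar G$ and $A=1+B|W|$. Since $R\le1+R|W|$ and $\bar G\le1+\bar G|W|$, the matrix $A$ dominates $R$, $\bar G$ and $R|W|\bar G$. The covariance is thus at most $\sum_uA_{vu}A_{v'u}$ in absolute value. Replacing its three factors one at a time, using Eq. (15), costs at most $C\sigma\sum_uA_{vu}A_{v'u}$.

The entries of $B|W|$ are at most $C\kappa$, and its row sums are at most $C$. Hence $\sum_uA_{vu}A_{v'u}\le C\kappa$ for $v\ne v'$. ∎

The sum in Eq. (14) is the known linear-response formula [4–6]. It includes pairs of chains from a common source, as well as the direct chains used in [1]. With $K$ comparable synapses per neuron, pair covariances are $O(K^{-1})$, so the state is asynchronous. The error of the formula is $O(K^{-3/2})$.

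### E. Convergence of the perturbation series

The loop expansion is related in [1] to the high-temperature series. We now show that the full nonlinear perturbation series converges around a stable network. The block argument is in the spirit of [10, 18]. It uses no conditioning on future spikes, which could disable the stabilizing inhibition.

**Theorem 4.** *Assume Eq. (12) with $\alpha>0$. Suppose that each site belongs to at most $\Delta$ links and that all links have lag at most $\tau$. Let $P_v^\lambda$ depend on the same presynaptic sites as $P_v$. Suppose that it is analytic for $|\lambda|<1$, lies in $[0,1]$ for real $\lambda$, and satisfies $|P_v^\lambda-P_v|\le|\lambda|$.*

*There is $\lambda_0>0$, depending only on $b,\chi,\alpha,\Delta,\tau$, such that the perturbed network has a unique state for real $|\lambda|<\lambda_0$. The expectation of every local function extends analytically to the disc $|\lambda|<\lambda_0$.*

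For logistic neurons with bounded backgrounds, this covers changes of the weights, thresholds and noise, after rescaling $\lambda$.

*Proof.* Choose $L\ge\tau$ with $2b\chi e^{-\alpha(L-\tau)}\le1/4$. Call the times $(t,t+L]$ the *block*, the times $(t-\tau,t]$ the *input*, and the last $\tau$ times of the block the *output*. For a finite set $A$ of sites, put $D_A=\prod_{u\in A}D_u$, and define

$$[f]=\sum_{A\ne\emptyset}\varepsilon^{|A|}\|D_Af\|.$$

We will prove that, for small $\varepsilon$, for $|\lambda|\le\varepsilon^2$, and for every local function $f$ of the output,

$$\|E_t^\lambda f-E_tf\|+[E_t^\lambda f]\le\tfrac12[f]. \tag{16}$$

Here $E_t^\lambda f$ is a finite sum, so it is defined for complex $\lambda$.

*Clusters.* The perturbed law of $S_v$ is the original law plus $(P_v^\lambda-P_v)(\delta_1-\delta_0)$. For a set $A$ of input sites, expand $D_AE_t^\lambda f$ according to the set $A'$ of block sites at which the second term is chosen. Divide $A\cup A'$ into connected clusters, joining two sites when their undirected link distance is at most $4L+2$.

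The *cone* of a cluster $\Gamma$ consists of the block sites that belong to $\Gamma$ or can be reached from it by a chain through the block. Different cones are disjoint and unlinked. The block spikes outside the cones are unaffected by $A$ and $A'$, and we condition on them.

The term under consideration is then the integral of $f$ against a product of complex measures $\nu_\Gamma$, one on each cone. Their variation norms satisfy

$$\|\nu_\Gamma\|\le2^{|\Gamma|}\varepsilon^{2|\Gamma\cap A'|}.$$

Each $\nu_\Gamma$ has total mass zero. If $\Gamma\subset A$, it is an alternating sum of probability measures. Otherwise, summing over spikes from the latest time backward eventually meets a factor $\delta_1-\delta_0$.

Setting spikes to zero one at a time now gives, for every function $h$ of the output sites in the cone,

$$\nu_\Gamma(h)=\sum_v\nu_\Gamma^v(D_vh), \tag{17}$$

with $\|\nu_\Gamma^v\|\le\|\nu_\Gamma\|$. The sum runs over those output sites.

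*Isolated input sites.* When $\Gamma=\{u\}\subset A$, we need a better decomposition. Put

$$m_{vu}=\sum_{z:\,t_z>t}M_{vz}|W_{zu}|.$$

This vanishes outside the cone of $u$. By the choice of $L$, its sum over input sites $u$ is at most $1/4$ for each output site $v$.

The measure $\nu_\Gamma$ depends on the conditioning only through the configuration $\beta$ of block sites that feed the cone from outside. Let $F$ be a real function of $\beta$ and of the output sites in the cone. Equations (8) and (13) give, at the fixed input history,

$$\Big|\sum_\beta\Pr(\beta)\,\nu_{\Gamma,\beta}(F(\beta,\cdot))\Big|=|D_uE_tF|\le\sum_vm_{vu}\|D_vF\|.$$

By the Hahn–Banach theorem, this linear functional equals $\sum_v\omega^v(D_vF)$ for signed measures with $\|\omega^v\|\le m_{vu}$. Set $\nu^v_{\Gamma,\beta}=\omega^v(\beta,\cdot)/\Pr(\beta)$. Then Eq. (17) holds for every $\beta$, and the mean of $\|\nu^v_{\Gamma,\beta}\|$ is at most $m_{vu}$.

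The configurations $\beta$ of different isolated sites are independent, because their sets of ancestors in the block are disjoint.

*Summation.* Apply Eq. (17) in every cone, and average over the conditioning. Multiply by $\varepsilon^{|A|}$ and sum over all nonempty $A\cup A'$. The left side of Eq. (16) is then at most

$$\sum_{O\ne\emptyset}\|D_Of\|\prod_{v\in O}\zeta_v.$$

Here $O$ runs over sets of output sites, and $\zeta_v$ is the total weight of the clusters whose cones contain $v$. There are at most $C^k$ such clusters of size $k$, with $C=C(\Delta,L)$. Consequently

$$\zeta_v\le\frac\varepsilon4+2C\varepsilon^2+\sum_{k\ge2}(2C\varepsilon)^k\le\frac\varepsilon2$$

for small $\varepsilon$. This proves Eq. (16).

Now take any local $f$, choose $t$ earlier than all its sites, and put $f_j=E^\lambda_{t-jL}f$. Equation (16) gives $[f_j]\le2^{-j}[f_0]$. The oscillation of $f_j$ is at most $[f_j]/\varepsilon$, and $f_{j+1}$ is within $[f_j]$ of an average of $f_j$. Thus $f_j$ converges to a constant, uniformly in the history and in $|\lambda|<\varepsilon^2$. The limit is analytic. For real $\lambda$, it is the expectation of $f$ in every state. ∎

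## III. NETWORKS WITH MANY NEURONS

### A. Stable fixed points

Finiteness of $\chi_r$ is a familiar stability property. Suppose that $\|W\|_a\le b$ for some $a>0$. We call the rate model *stable* if it has a solution $\hat p$, defined for all times, with two properties:

1. Its linear response is bounded: $\|G\|_0\le\chi_0<\infty$.
2. It attracts all histories: $V_v^x-\hat V_v\to0$ as $t_v-t\to\infty$, uniformly in $x$, $t$ and $v$.

**Proposition 5.** *The rate model is stable if and only if $\chi_r<\infty$ for some $\alpha\in(0,a]$. In place of the second property, it is enough that for some $H$,*

$$|V_v^x-\hat V_v|\le\delta:=\frac1{4b\chi_0}\quad\text{whenever }t_v=t+H. \tag{18}$$

*One may then take $\alpha=a/(2b\chi_0)$, and $\chi_r\le4\chi_0(1+2Hb^H)$.*

*Proof.* If $\chi_r<\infty$, both properties follow from $|G|\le\bar G$ and Eq. (5).

For the converse, put $W'_{vu}=W_{vu}e^{\alpha(t_v-t_u)}$. Convexity of the exponential gives $\|W'-W\|_0\le b\alpha/a=1/(2\chi_0)$. Expanding $(1-\hat sW')^{-1}$ about $G$ then gives $\|G\|_\alpha\le2\chi_0$.

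Equation (18) also holds at later times, since the trajectory can be restarted. For $x$ ending at $t_u$, use column $u$ of the identity

$$G^x=G+G(s^x-\hat s)WG^x.$$

The slopes differ by at most $\delta$ from step $H$ on, and by at most 2 before that. Hence

$$\bar G\le|G|\Big(1+2\sum_{k=1}^H|W|^k\Big)+\delta\,|G||W|\bar G.$$

The matrix $\delta|G||W|$ has norm at most $1/2$, and iteration gives the bound. ∎

### B. Neural fields at finite density

Consider finitely many cell types on the plane, with constant backgrounds and a matrix-valued kernel $\mathbf W(\mathbf r,t)$, $t\ge1$. Assume that $\sum_te^{at}\int|\mathbf W|\,d\mathbf r<\infty$ for some $a>0$. The neural field [1, 19] is $p=\phi(U+\mathbf W*p)$. Write

$$\widetilde{\mathbf W}(\mathbf k,\zeta)=\sum_t\zeta^t\int e^{i\mathbf k\cdot\mathbf r}\,\mathbf W(\mathbf r,t)\,d\mathbf r.$$

To obtain a spiking network, place one neuron of each type at every point of $h\mathbb Z^2$. The weight of a link is the integral of the kernel over the presynaptic lattice cell.

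**Corollary 6.** *Suppose that the field has a homogeneous fixed point that attracts all histories uniformly, and that*

$$\det[1-\hat s\widetilde{\mathbf W}(\mathbf k,\zeta)]\ne0\qquad(\mathbf k\in\mathbb R^2,\ |\zeta|\le1).$$

*For all sufficiently small $h$, Theorems 2 and 3 hold for the infinite spiking network, with $\alpha>0$ and bounds on $b$ and $\chi$ independent of $h$. Theorem 4 also applies if the kernel has bounded support.*

*Proof.* Wiener's lemma states that an element of the convolution algebra $\mathbb C\delta\oplus L^1(\mathbb R^2\times\mathbb N)$ is invertible if its transform does not vanish, including at infinity. Applied to the determinant, it shows that $1-\hat s\mathbf W$ has a bounded causal inverse on $L^\infty$.

The lattice operator $\mathbf W_h$ evaluates $\mathbf W*p$ at the center of each cell. By continuity of translation in $L^1$, $\mathbf W_h\to\mathbf W$ in operator norm on $L^\infty$. The homogeneous fixed point is unchanged, and a Neumann series bounds $\|G\|_0$ by a number $\chi_0$ for all small $h$.

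Choose $H$ so that the field satisfies Eq. (18) with $\delta/2$. Over $H$ steps, the lattice and field potentials differ by $o(1)$, uniformly in the history. Proposition 5 therefore bounds $\chi_r$ uniformly.

Finally, the integral of an $L^1$ function over one cell tends to zero uniformly. Dominated convergence and translation invariance give $\sigma\to0$ in Eq. (3), so Eq. (12) holds for small $h$. ∎

### C. Sparse random networks

In a sparse random network [20], short excitatory and inhibitory chains rarely join the same two sites. Cancellation is then visible in the Euclidean norm, rather than in individual entries of $G$. The loop equation can be used in this norm as well.

For a perturbation $\xi$ of a history ending at $t$, put

$$|\xi|_t^2=\sum_{u:\,t_u\le t}e^{-2\alpha(t-t_u)}\xi_u^2.$$

Let $\Phi$ be the map that extends a rate history by $L$ steps.

**Theorem 7.** *Consider $N$ neurons, with $\alpha>0$, and assume also that $\sum_v|W_{vu}|e^{\alpha(t_v-t_u)}\le b$ for all $u$. Suppose that for some $L$,*

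$$|\Phi'(x)\xi|_{t+L}\le\tfrac12|\xi|_t\quad\text{for all }t,x,\xi. \tag{19}$$

*There are $\sigma_0>0$ and $C$, depending only on $b,\alpha,L$, such that the following hold for $\sigma\le\sigma_0$.*

*(a) There is a unique state. From any history, the law of the $N$ spikes $kL$ steps later is within $CN^{3/2}(3/4)^k$ of their law in that state, in total variation.*

*(b) In that state, the covariance matrix of the $N$ spikes at any one time has operator norm at most $C$.*

*Proof.* Let $|\cdot|_t^*$ be the dual norm. For a function $F$ of the history up to $t$, put

$$\mathrm{Lip}_t(F)=\sup_S|(D_uF(S))_u|_t^*.$$

By the Schur test, $|W|$ acts with norm at most $b$ in these weighted spaces.

Let $F$ depend on the history up to $t+L$, and fix a binary history $x$ up to $t$. In this proof, put

$$g_u=D_uE_{\max(t,t_u)}F,\quad\gamma_u=\mathbb E_xg_u,\quad n_u=(\mathbb E_xg_u^2)^{1/2},\quad d_u=(\mathbb E_x(D_uF)^2)^{1/2}.$$

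Equations (6) and (7) give $n_u\le2d_u+2\sum_{z:\,t_z>t}n_z|W_{zu}|$. The iteration ends after $L$ steps, so

$$|n|^*_{t+L}\le C|d|^*_{t+L}\le C\,\mathrm{Lip}_{t+L}(F). \tag{20}$$

Now use Eqs. (6), (7) and (9), and Lemma 2 with the trivial bound $\chi_r(L)\le\sum_{k\le L}b^k$. By the Cauchy–Schwarz inequality,

$$\gamma_u=\mathbb E_xD_uF+\sum_z\gamma_zs_z^xW_{zu}+r_u,\qquad|r_u|\le C\sigma\,(d+n|W|)_u.$$

Thus $\gamma=(\mathbb E_xDF+r)G^x$. For $t_u\le t$, we have $\gamma_u=D_uE_tF(x)$, and these columns of $G^x$ form $\Phi'(x)$. Equations (19) and (20) give

$$\mathrm{Lip}_t(E_tF)\le\tfrac12(1+C\sigma)\,\mathrm{Lip}_{t+L}(F)\le\tfrac34\,\mathrm{Lip}_{t+L}(F)$$

for small $\sigma$. Over fewer than $L$ steps, the argument for Eq. (20) bounds the growth of $\mathrm{Lip}$ by $C$.

The oscillation of a continuous function $F$ is at most $N(1-e^{-\alpha})^{-1}\mathrm{Lip}_t(F)$, which gives uniqueness. An indicator of the spikes at one time has $\mathrm{Lip}\le\sqrt N$. This proves (a).

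For (b), let $f=\sum_ic_iS_{(i,T)}$. The orthogonal expansion used in Theorem 3 gives

$$\mathrm{Var}f\le\tfrac14\sum_{t\le T}\mathrm{Lip}_t(E_tf)^2\le C\sum_ic_i^2.\qquad∎$$

Consider now a population rate model with finitely many types and exponentially decaying kernels $\mathbf w_{cc'}(t)$. Give each type $N_0$ neurons. For each ordered pair of types, choose a uniformly random $K$-regular bipartite graph, and give each of its synapses the kernel $\mathbf w_{cc'}/K$.

**Corollary 8.** *If the population model is stable, there is $K_0$ with the following property. For each fixed $K\ge K_0$, the conclusions of Theorem 7 hold with probability tending to one as $N_0\to\infty$. The constants depend only on the population model.*

*Proof.* Proposition 5 gives $\alpha>0$ for which the population model has finite rate susceptibility. Let $W_0$ and $\Phi_0$ describe the network in which each random graph is replaced by uniform averaging.

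The new entries of $\Phi_0(x)$ depend only on the population averages of $x$. Applying Eq. (5) to those averages gives

$$|(\Phi_0'\xi)_v|\le CN_0^{-1/2}e^{-\alpha(t_v-t)}|\xi|_t\qquad(t_v>t).$$

The old entries are discounted by $e^{-\alpha L}$. Hence $\Phi_0'$ has norm at most $C\sqrt L\,e^{-\alpha L}$. Choose $L$ to make this at most $1/4$.

For fixed $K\ge3$, the second singular value of a random $K$-regular bipartite graph is at most $2\sqrt{K-1}+o(1)$ with probability tending to one [21]. On this event, $W-W_0$ has weighted operator norm $O(K^{-1/2})$.

Start both rate models from the same history. Induction over $L$ steps shows that their potentials differ by $O(K^{-1/2})$ in root mean square over each population. The same holds for their slopes $s$ and $s_0$. Vectors in the range of $W_0$ are constant on each population at each time, so $(s-s_0)W_0$ has operator norm $O(K^{-1/2})$. Therefore so does

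$$sW-s_0W_0=s(W-W_0)+(s-s_0)W_0.$$

By Eq. (4), $\Phi'-\Phi_0'$ has norm $O(K^{-1/2})$, uniformly in the history. Thus Eq. (19) holds for large $K$. Since $\sigma=O(K^{-1/2})$, Theorem 7 applies. ∎

## IV. APPLICATIONS TO BIOLOGICAL NETWORKS

An inhibition-stabilized circuit shows how far these results extend beyond weak coupling. As in [3], let excitatory and inhibitory cells receive the same input,

$$V=U+\gamma*\epsilon*(w_Ep_E-w_Ip_I),\qquad\epsilon(t)=(1-q)q^{t-1}\quad(t\ge1).$$

Here $\gamma$ is a normalized Gaussian, $0<q<1$, and $w_E,w_I\ge0$. The neurons are logistic with noise parameter $\mu$. Suppose that the net weight $w=w_E-w_I$ satisfies

$$-\frac{1+q}{1-q}<\frac{\mu w}4<1. \tag{21}$$

We verify the hypotheses of Corollary 6. Write $\gamma=J*J$, where $J$ is a normalized Gaussian. After the initial history, both cell types have the same rate. The potential is $V=U+J*Y$, where $Y$ is bounded by $w_E+w_I$ and

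$$Y_{t+1}=qY_t+(1-q)w\,J*\phi(U+J*Y_t).$$

A constant fixed point exists by the intermediate value theorem. Differences from it evolve by the symmetric operators $q+(1-q)wJsJ$, where $J$ acts by convolution and $0\le s\le\mu/4$. By Eq. (21), their $L^2$ norms are at most

$$\max\{q,\ |q+(1-q)\mu w/4|\}<1.$$

Conjugating $J$ by $e^{-c|\mathbf r-\mathbf r_0|}$ changes it by at most $\int J(\mathbf r)(e^{c|\mathbf r|}-1)\,d\mathbf r$ in operator norm. For small $c>0$, the contraction therefore persists in the weighted $L^2$ norm, uniformly in $\mathbf r_0$. Bounded differences have bounded weighted norm, and the Cauchy–Schwarz inequality bounds $|V(\mathbf r_0)-\hat V|$ by a constant times that norm. This proves uniform attraction.

The determinant in Corollary 6 equals

$$\frac{1-\zeta\,[q+(1-q)\hat sw\tilde\gamma(\mathbf k)]}{1-q\zeta},$$

which does not vanish for $|\zeta|\le1$. Thus Corollary 6 applies to the cortical sheet. The same recursion with $J$ replaced by the identity shows that Corollary 8 applies to its sparse random counterpart.

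Equation (21) restricts only the difference of the weights. Both $w_E$ and $w_I$ may be arbitrarily large, so the absolute row sums and the operator norm of the weights may be large as well. When $\hat sw_E>1$, the excitatory population is linearly unstable if the inhibition is held fixed. The range can also include $\hat s|w|>1$, where the geometric series of [1] for a sustained input diverges.

If the background is chosen so that $\hat p=1/2$, the range is sharp in the following sense. Outside it, the uniform mode has multiplier of modulus at least one, so $\chi_r=\infty$. Theorem 1 then forces $\chi_s>1/(4b\sqrt\sigma)$, which diverges as the synapses become small.

Several cases remain outside the method. A fixed point that is only locally stable is not covered. Nor are pairs of neurons joined by strong single synapses, or the scaling $w_{ij}\sim K^{-1/2}$, in which $b$ grows with $K$. Equation (12) is a conservative sufficient condition, and we do not claim that measured cortical parameters satisfy it. The radius of analyticity in Theorem 4 depends on the degree and the memory length.

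In summary, when individual synapses are small enough, global stability of the rate model passes to the spiking network at every network size. The loop expansion and the replacement of a large network by a small one then hold with controlled errors, even when stability depends on the cancellation of strong excitation by strong inhibition.

## APPENDIX: SPIKE PROBABILITY FUNCTIONS

For the logistic function, choose the unit of potential so that $\mu=1$. Then $\phi'=\phi(1-\phi)\le1/4$ and $|\phi''|\le\phi'$. Within distance 1 of $V$, it follows that $\phi'\le e\,\phi'(V)$, and hence

$$(\phi')^2\le\frac e4\,\phi(V)[1-\phi(V)].$$

The mean value theorem gives Eq. (2) on the whole real line.

Now let $\phi$ be any $C^2$ function with values in $(0,1)$, and suppose that the potentials lie in a compact interval. There $\phi(1-\phi)$ is bounded below and both derivatives are bounded. Multiply $U$ and $W$ by a large constant $c$, and replace $\phi(V)$ by $\phi(V/c)$. This gives Eq. (2) without changing the network, and $b$ and $\sigma$ are measured in the new units. The Gaussian and escape-rate spike probabilities considered in [1] are therefore included when the backgrounds are bounded.
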